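# Semidefinite bounds for the min-cut problem on planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The min-cut problem asks for a partition of a graph into three sets of sizes $m_1,m_2,m_3$ with as few edges as possible between the first two. A positive lower bound rules out a vertex separator of size $m_3$ with these side sizes. We ask how large $m_3$ can be on a planar graph before the semidefinite bounds drop to zero. For the relaxation $SDP_3$ of Rendl and Sotirov we find the exact answer. Its value is zero on every planar graph whenever $m_3\ge 8$, and it is positive on some planar graphs for $m_3=7$. The doubly nonnegative relaxation of Wolkowicz and Zhao also vanishes on all planar graphs once $m_3$ exceeds a constant, provided that $m_1$ and $m_2$ are within a fixed factor of each other. No assumption on the degrees is needed. The feasible solutions are built from hyperbolic polyhedra whose dihedral angles are chosen by a fixed point argument.

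**Keywords** vertex separator · minimum cut · semidefinite programming · planar graph · Andreev's theorem

## 1 Introduction

A vertex separator is a set of vertices whose deletion leaves two sides with no edge between them. Planar graphs of order $n$ have balanced separators of size $O(\sqrt n)$, see Lipton and Tarjan [10], and square grids show that this order is needed. Planar meshes are therefore common test instances for lower bounds on separators.

Such bounds are often obtained from the following problem. Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$, and let $m_1,m_2,m_3$ be positive integers with sum $n$. The *min-cut problem* is

$$\mathrm{OPT}_{\rm MC}=\min\Big\{\sum_{i\in S_1,\,j\in S_2}A_{ij}:\ (S_1,S_2,S_3)\text{ is a partition of }V,\ |S_k|=m_k\Big\}.$$

If a relaxation has a positive value, then there is no separator with these cardinalities.

Rendl and Sotirov [13] introduced semidefinite relaxations $SDP_0\le\dots\le SDP_4$ of this problem. The doubly nonnegative relaxation $DNN$ of Wolkowicz and Zhao [17], which is used in [6, 9, 12], lies between the last two. On all eleven instances in [13, Table 3], the bound $SDP_3$ is zero while $SDP_4$ is positive. This leads to our question: *how large a separator bound can $SDP_3$ or $DNN$ ever give on a planar graph?*

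**Theorem 1** *If $G$ is planar and $m_3\ge 8$, then $SDP_3=0$ for every choice of $m_1$ and $m_2$.*

**Theorem 2** *For every sufficiently large odd $n$ there is a planar graph of order $n$ with $SDP_3>0$ for $m_3=7$ and $m_1=m_2$.*

So the best separator bound that $SDP_3$ gives on any planar graph is exactly eight.

**Theorem 3** *For every $\alpha\in(0,\frac12]$ there is a constant $c(\alpha)$ such that $DNN=0$ whenever $G$ is planar, $\min\{m_1,m_2\}\ge\alpha(m_1+m_2)$ and $m_3\ge c(\alpha)$.*

Taking $\alpha=\frac13$ covers the case $|m_1-m_2|\le1$ used in the experiments of [13]. Our constant $c(\alpha)$ is large, and we do not determine its best value.

Section 2 recalls the relaxations and discusses earlier work. Theorems 1, 2 and 3 are proved in sections 3, 4 and 5, and section 6 concludes. One geometric ingredient is proved separately in section 7.

**Example 1** The planar meshes gridt(15) and gridt(17) appear in [13, Table 3] with $m_3=8$ and $m_3=9$. Theorem 1 accounts for the value $SDP_3=0$ computed there. On the $k\times k$ grid with $m_1=m_2$ we have $SDP_3=0<SDP_4$ in the whole range $8\le m_3<k/2$, see Proposition 9.

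**Notation.** We put $M=m_1+m_2$. The all-ones vector and matrix are $e$ and $J$, and $e_i$ is the $i$th unit vector. We write $X\succeq0$ for positive semidefiniteness, while $\le$ and the product $\circ$ act entrywise. The diagonal of $X$ is $\operatorname{diag}(X)$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$.

## 2 Overview of relaxations and earlier bounds

### 2.1 The relaxations

The variable is a symmetric matrix of order $2n$,

$$Y=\begin{pmatrix}Y_1&Y_{12}\\ Y_{12}^{\rm T}&Y_2\end{pmatrix},\qquad y=\binom{y_1}{y_2}=\operatorname{diag}(Y).$$

The relaxation $SDP_1$ minimizes $\langle A,Y_{12}\rangle$ subject to

$$\begin{gathered}\operatorname{tr}Y_k=m_k,\quad e^{\rm T}Y_ke=m_k^2\quad(k=1,2),\qquad e^{\rm T}Y_{12}e=m_1m_2,\\ \operatorname{diag}(Y_{12})=0,\qquad Y-yy^{\rm T}\succeq0.\end{gathered}\tag{1}$$

$SDP_2$ also requires $(Y_{12})_{ij}\ge0$ whenever $A_{ij}=1$. $SDP_3$ further requires

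$$\begin{gathered}y_1e^{\rm T}-Y_1-Y_{12}\ge0,\qquad y_2e^{\rm T}-Y_2-Y_{12}^{\rm T}\ge0,\\ J-(y_1+y_2)e^{\rm T}-e(y_1+y_2)^{\rm T}+Y_1+Y_2+Y_{12}+Y_{12}^{\rm T}\ge0.\end{gathered}\tag{2}$$

These are the inequalities (16) and (17) of [13]. The inequalities (18) and (19) of that paper are sums of them.

Adding $Y\ge0$ gives $DNN$, which is equivalent to the strongest relaxation of [17] by [13, Theorem 13]. Finally, $SDP_4$ adds inequalities of the boolean quadric polytope, among them the triangle inequalities

$$Y_{ik}+Y_{jk}\le Y_{kk}+Y_{ij}\tag{3}$$

on the entries of $Y$. We have $0\le SDP_2\le SDP_3\le DNN\le SDP_4\le \mathrm{OPT}_{\rm MC}$.

We will use the following *deletion rule*. If $SDP_3$ or $DNN$ is zero for $G-Z$ with sizes $(m_1,m_2,m_3-|Z|)$, then it is zero for $G$ with sizes $(m_1,m_2,m_3)$. To see this, pad $Y$ with zero rows and columns.

### 2.2 Eigenvalue bounds and planar graphs

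If $Y$ satisfies (1), then $\begin{pmatrix}Y&y\\ y^{\rm T}&1\end{pmatrix}$ is the Gram matrix of vectors $a_1,\dots,a_n,b_1,\dots,b_n,v_0$. Expanding squared norms gives $\sum_i a_i=m_1v_0$ and $\sum_i b_i=m_2v_0$. The vectors $c_i=v_0-a_i-b_i$ satisfy $\sum_i\|c_i\|^2=m_3$, and the last inequality in (2) says that $\langle c_i,c_j\rangle\ge0$.

In a solution of $SDP_3$ of value zero, $a_i-a_j$ is orthogonal to $b_i-b_j$ for every edge $ij$. Hence

$$\|a_i-a_j\|^2+\|b_i-b_j\|^2=\|c_i-c_j\|^2\le\|c_i\|^2+\|c_j\|^2\qquad(ij\in E).\tag{4}$$

Call edge weights $w\ge0$ *admissible* if they sum to at most one at each vertex. Let $\lambda_2(L_w)$ be the second smallest eigenvalue of the weighted Laplacian.

**Lemma 4** *If $m_1=m_2$ and $SDP_3=0$, then $m_3\ge M\lambda_2(L_w)$ for all admissible $w$.*

*Proof* The vectors $u_i=a_i-b_i$ have sum zero and $\sum_i\|u_i\|^2=M$. On an edge, $\|u_i-u_j\|^2$ equals the left side of (4). Thus $M\lambda_2(L_w)\le\sum_{ij\in E}w_{ij}\|u_i-u_j\|^2\le m_3$. □

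The closest earlier results bound this eigenvalue. Spielman and Teng [16] proved $\lambda_2\le8\Delta/n$ for unweighted planar graphs of maximum degree $\Delta$. They centre a circle packing on the sphere and compare areas, in analogy with Hersch [4]. Plümer [11] treats weighted graphs. Spalding-Jamieson [15] obtains the bound $8/n$ for a semidefinite relaxation of vertex expansion, which gives $\lambda_2(L_w)\le 8/n$ for all admissible $w$. We borrow the area comparison from this line of work.

These results show that the certificates of Lemma 4 fail on planar graphs. They do not show that the relaxations vanish, because the relaxations admit other certificates.

**Example 2** Let $G$ be a clique together with the isolated vertex $n$, and let $m_1,m_2\ge2$. Then $\lambda_2(L_w)=0$ for all $w$. But $SDP_2>0$, since a solution of value zero would satisfy
$$0=\langle m_1v_0-a_n,\ m_2v_0-b_n\rangle\ge m_1m_2-\max\{m_1,m_2\}>0.$$

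A solution of value zero has to satisfy an equation on every edge. The idea of using Andreev's theorem to prescribe inner products on the edges of a planar graph goes back to Kotlov, Lovász and Vempala [7], who use orthogonal spheres to study the Colin de Verdière number. Here the cardinality equations and (2) must hold as well. We achieve this by letting the angles depend on the solution being constructed.

## 3 Solutions of value zero

### 3.1 Reduction to two matrices of order $n$

The first lemma removes the dependence on the individual sizes $m_1$ and $m_2$.

**Lemma 5** *Suppose that $t\in\mathbf R^n$ and $W,U\succeq0$ satisfy*

*(a) $\operatorname{diag}(W)=\operatorname{diag}(U)=t$, $e^{\rm T}t=M$, $We=Mt$ and $Ue=0$,*

*(b) $t_i+t_j-1\le W_{ij}\le t_i$ for all $i\ne j$,*

*(c) $U\le W$, with equality on the edges of $G$.*

*Then $SDP_3=0$. If in addition $\min\{m_1,m_2\}\ge\alpha M$ and*

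*(d) $(1-\alpha)(W-U)\le W$,*

*then $DNN=0$.*

*Proof* Put $\alpha_k=m_k/M$ and

$$Y_k=\alpha_k^2W+\alpha_1\alpha_2U\quad(k=1,2),\qquad Y_{12}=\alpha_1\alpha_2(W-U).$$

Then $y_k=\alpha_kt$, and the equations in (1) follow from (a). By the Cauchy–Schwarz inequality, $W-tt^{\rm T}=W-Wee^{\rm T}W/(e^{\rm T}We)\succeq0$. In particular $t\le e$. Moreover,

$$Y-yy^{\rm T}=\begin{pmatrix}\alpha_1^2&\alpha_1\alpha_2\\ \alpha_1\alpha_2&\alpha_2^2\end{pmatrix}\otimes(W-tt^{\rm T})+\alpha_1\alpha_2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes U\succeq0 .$$

The three matrices in (2) are $\alpha_1(te^{\rm T}-W)$, $\alpha_2(te^{\rm T}-W)$ and $J-te^{\rm T}-et^{\rm T}+W$. They are nonnegative by (b). By (c) we have $Y_{12}\ge0$ and $\langle A,Y_{12}\rangle=0$.

Finally, $Y_1=\alpha_1(W-\alpha_2(W-U))$ and $\alpha_2\le1-\alpha$. So (d) gives $Y_1\ge0$, and likewise $Y_2\ge0$. □

### 3.2 Matrices with one negative eigenvalue

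We obtain $U$ from an indefinite matrix by the following standard fact.

**Lemma 6** *Let $Q$ be symmetric with at most one negative eigenvalue, and let $x^{\rm T}Qx<0$. Then $Q-Qxx^{\rm T}Q/(x^{\rm T}Qx)$ is positive semidefinite and has $x$ in its kernel.*

*Proof* The new matrix annihilates $x$. Its quadratic form agrees with that of $Q$ on the complementary hyperplane $\{f:f^{\rm T}Qx=0\}$. If $f^{\rm T}Qf<0$ for such an $f$, then $Q$ would be negative definite on the span of $f$ and $x$. □

All the geometry that we need is contained in the next statement, which is proved in section 7.

**Theorem 7** *Let $G$ be a maximal planar graph of order $n\ge4$. Let $\mathcal R$ be a compact set of positive definite matrices of order $n$ with unit diagonal and negative off-diagonal entries. Then there are a number $c<8$ and a symmetric matrix $\Gamma=\Gamma(R)$, depending continuously on $R\in\mathcal R$, such that*

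*(i) $\Gamma$ agrees with $R$ on the diagonal and on the edges, and all its other entries are at most $-1$,*

*(ii) $\Gamma$ has at most one negative eigenvalue,*

*(iii) every $h\in\mathbf R^n$ with $\Gamma+hh^{\rm T}\succeq0$ satisfies $\sum_i(1+h_i^2)^{-1}\le c$.*

Below, $s_i$ plays the role of the probability that $i\in S_3$, and $C$ that of the covariance matrix of these events. The matrix $C$ determines $R$, and $\Gamma(R)$ determines a new $s$. We look for a fixed point.

Let $\Sigma_k=\{s\in[0,1]^n:e^{\rm T}s=k\}$, and for $s\in\Sigma_k$ write $t=e-s$. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices with diagonal entries at most one and nonpositive off-diagonal entries.

**Proposition 8** *Let $G$ be planar, let $8\le k<n$, and let $\mu\in\mathbf R^n$ be nonnegative. For each $s\in\Sigma_k$ let $\mathcal C(s)\subseteq\mathcal K$ be a nonempty convex set of matrices with diagonal $s\circ t$. Assume that $\{(s,C):C\in\mathcal C(s)\}$ is closed. Then there are $s\in\Sigma_k$, $C\in\mathcal C(s)$, $\kappa\in[0,1]$ and $N\succeq0$ such that $N\mu=0$ and*

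$$N\le tt^{\rm T}+\kappa C,\quad\text{with equality on the diagonal and on the edges.}\tag{5}$$

*Proof* We may add edges, so let $G$ be maximal planar. Fix $\varepsilon>0$ and put $\tilde\mu=\mu+\varepsilon e$. For $C\in\mathcal K$, let $R(C)$ be the matrix $C+\varepsilon((n+1)I-J)$, scaled symmetrically to have unit diagonal. Theorem 7 applies to the set of these matrices.

*Definition of the map.* Let $(s,C)\in\Sigma_k\times\mathcal K$. Put $\Gamma=\Gamma(R(C))$ and $\Theta=\operatorname{Diag}(\tilde\mu\circ s)^{1/2}$.

The support of $s$ has at least eight vertices, so it contains nonadjacent vertices $i,j$ and a third vertex $l$. By (i), the form $\Gamma$ is negative on $e_i+e_j+\delta e_l$ for small $\delta>0$. Together with (ii), this shows that $\Theta\Gamma\Theta$ has exactly one negative eigenvalue $-\lambda$.

By the Perron–Frobenius theorem, this eigenvalue has a unit eigenvector $v$ that is positive on the support of $s$ and zero elsewhere. The eigenvalue is simple, so $\lambda$ and $v$ are continuous in $(s,C)$. Put

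$$x=\Theta v,\qquad h=-\Gamma x/\sqrt\lambda .$$

Then $x^{\rm T}\Gamma x=-\lambda$ and

$$\tilde\mu_is_ih_i=\sqrt\lambda\,x_i\qquad(i\in V).\tag{6}$$

We have $h>0$. On the support of $s$ this follows from (6). Elsewhere it holds because the off-diagonal entries of $\Gamma$ are negative. Lemma 6 gives

$$\Gamma+hh^{\rm T}\succeq0,\qquad(\Gamma+hh^{\rm T})x=0.\tag{7}$$

The function $\kappa\mapsto\sum_i(1+\kappa h_i^2)^{-1}$ is strictly decreasing. It equals $n$ at $\kappa=0$, and by (iii) it is less than $8$ at $\kappa=1$. So it takes the value $k$ at a unique $\kappa\in(0,1)$. With this $\kappa$ we obtain a continuous map

$$F:\Sigma_k\times\mathcal K\to\Sigma_k,\qquad F(s,C)_i=(1+\kappa h_i^2)^{-1}.$$

*The fixed point.* Kakutani's theorem, applied to $(s,C)\mapsto\{F(s,C)\}\times\mathcal C(s)$, gives a pair with $s=F(s,C)$ and $C\in\mathcal C(s)$. Then $0<s_i<1$ and $\sqrt\kappa\,h_i=\sqrt{t_i/s_i}$.

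Let $D=\operatorname{Diag}(s\circ t)^{1/2}$. We get $\sqrt\kappa\,Dh=t$, and (6) gives $D\tilde\mu=\sqrt{\kappa\lambda}\,x$. By (7), the matrix

$$N=\kappa D(\Gamma+hh^{\rm T})D=tt^{\rm T}+\kappa D\Gamma D$$

is positive semidefinite and satisfies $N\tilde\mu=0$. By (i) we have $N\le tt^{\rm T}+\kappa DR(C)D$, with equality on the diagonal and on the edges.

Since $\operatorname{diag}(C)=s\circ t$, we have $DR(C)D=C+O(\sqrt\varepsilon)$. The diagonal entries of $N$ are at most one, so $N$ stays bounded. It remains to let $\varepsilon\to0$ along a sequence for which $s$, $C$, $\kappa$ and $N$ converge. □

### 3.3 Proof of Theorem 1

Take $k=m_3$, $\mu=e$ and

$$\mathcal C(s)=\{C=C^{\rm T}:\ \operatorname{diag}(C)=s\circ t,\ \ Ce=0,\ \ -s_is_j\le C_{ij}\le0\ \text{ for } i\ne j\}.$$

These matrices are weighted Laplacians, so they lie in $\mathcal K$. The convexity and closedness assumptions clearly hold.

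To see that $\mathcal C(s)$ is nonempty, we use the covariance matrix of a determinantal point process. Since $m_3$ is an integer, the Schur–Horn theorem [5] gives an orthogonal projection $\Pi$ with diagonal $s$. Then $\Pi\circ(I-\Pi)\in\mathcal C(s)$, because $\sum_j\Pi_{ij}^2=s_i$ and $\Pi_{ij}^2\le s_is_j$.

Let $s,C,\kappa,N$ be given by Proposition 8, and put

$$W=tt^{\rm T}+C,\qquad U=N+(1-\kappa)C .$$

Both matrices are positive semidefinite. Conditions (a) and (c) of Lemma 5 follow from (5) and $Ce=Ne=0$. For $i\ne j$ we have

$$t_i+t_j-1=t_it_j-s_is_j\le W_{ij}\le t_it_j\le t_i,$$

which is (b). Hence $SDP_3=0$. □

By the deletion rule, $SDP_3=0$ for $m_3\ge8+r$ if $G$ becomes planar after deleting $r$ vertices. In the same way, the symmetry-breaking bound of [13, section 6], which keeps one vertex out of $S_1$, is zero on planar graphs for $m_3\ge9$.

## 4 Planar graphs with positive bounds

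### 4.1 Proof of Theorem 2

We construct planar graphs with admissible weights such that $\lambda_2(L_w)\ge7.25/n$. For odd $n>203$ we then have $(n-7)\lambda_2(L_w)>7$, and Lemma 4 proves the theorem.

Cut each face of a regular tetrahedron into $k^2$ equilateral triangles. This gives a planar graph $T_k$ with degrees at most six. Let $\phi_i$ be the piecewise linear hat function of vertex $i$. For $F=\sum_if_i\phi_i$, the cotangent formula gives

$$\int|\nabla F|^2=\frac{\mathcal E(f)}{\sqrt3},\qquad \mathcal E(f):=\sum_{ij\in E(T_k)}(f_i-f_j)^2 .$$

By the uniformization theorem, the surface of the tetrahedron is conformally equivalent to the unit sphere. Let $\nu$ be the pull-back of the uniform probability measure. The Dirichlet integral is conformally invariant, and the sphere has area $4\pi$ and first nonzero eigenvalue $2$. Hence

$$\int F^2d\nu\le\frac{\mathcal E(f)}{8\sqrt3\,\pi}\qquad\text{whenever }\int F\,d\nu=0.$$

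Put $\nu_i=\int\phi_i\,d\nu>0$ and $\delta=\max_i\nu_i$. As $\nu$ has no atoms, $\delta\to0$ for $k\to\infty$. Integrating the identity $\sum_i\phi_if_i^2=F^2+\sum_{ij\in E(T_k)}\phi_i\phi_j(f_i-f_j)^2$ gives

$$\sum_i\nu_if_i^2\le\Big(\frac1{8\sqrt3\,\pi}+\delta\Big)\mathcal E(f)\qquad\text{whenever }\sum_i\nu_if_i=0.\tag{8}$$

For fixed $k$ and any large $n$, choose integers $n_i$ with $1\le n_i\le(1+\delta)\nu_in$ and sum $n$. Form $G$ by attaching $n_i-1$ leaves to vertex $i$. Give the edges of $T_k$ weight $(1-\sqrt\delta)/6$, and the leaf edges at $i$ weight $\sqrt\delta/n_i$. These weights are admissible.

Let $f\in\mathbf R^n$, shifted by a constant so that (8) applies. Write $f^{\rm T}L_wf=\mathcal E_1+\mathcal E_2$, where $\mathcal E_1$ comes from $T_k$ and $\mathcal E_2$ from the leaf edges. Let $g$ take the value $f_i$ on $i$ and on its leaves. Then

$$\|g\|^2\le n\Big(\frac{\sqrt3}{4\pi}+O(\sqrt\delta)\Big)\mathcal E_1,\qquad\|f-g\|^2\le n(1+\delta)\sqrt\delta\ \mathcal E_2 .$$

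The triangle and Cauchy–Schwarz inequalities yield

$$\|f\|^2\le n\Big(\frac{\sqrt3}{4\pi}+O(\sqrt\delta)\Big)f^{\rm T}L_wf.$$

Since $4\pi/\sqrt3>7.25$, a large $k$ gives $\lambda_2(L_w)\ge7.25/n$. □

### 4.2 The effect of the triangle inequalities

For comparison, we record that no constant threshold exists for $SDP_4$. The proof is the classical routing argument, see Leighton [8].

**Proposition 9** *On the $k\times k$ grid, $SDP_4>0$ whenever $m_1=m_2$ and $m_3<k/2$.*

*Proof* Suppose that $SDP_4=0$. By (3), $d(i,j)=\|a_i-a_j\|^2+\|b_i-b_j\|^2$ satisfies the triangle inequality. Its sum over all ordered pairs is $4m_1(n-m_1)=k^4-m_3^2$. By (4), its sum over the edges is at most $4m_3$.

Join each ordered pair by the path that runs first horizontally and then vertically. Every edge is used at most $k^3/2$ times. Hence $k^4-m_3^2\le2k^3m_3$, which is false for $m_3\le(k-1)/2$. □

## 5 The doubly nonnegative relaxation

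The solution of section 3.3 satisfies all constraints of $DNN$ except possibly $Y_1\ge0$ and $Y_2\ge0$. To obtain these, we combine several applications of Proposition 8.

A *kernel* of a graph is a matrix $K\succeq0$ with $0\le K_{ij}\le1$ for $i\ne j$, with $K_{ij}=1$ on the edges, and with $\rho_i:=K_{ii}-1\ge0$ for all $i$.

### 5.1 From kernels to feasible solutions

**Lemma 10** *For every $\alpha\in(0,\frac12]$ there is $\varepsilon\in(0,1)$ with the following property. Let $G$ be any graph with a kernel $K$ such that $\rho_i\le\varepsilon$ and $\sum_{j\ne i}K_{ij}\le\varepsilon n$ for all $i$. If $\min\{m_1,m_2\}\ge\alpha M$ and $2e^{\rm T}\rho+3\le m_3\le\varepsilon n$, then $DNN=0$.*

*Proof* All implied constants are absolute, and $\varepsilon$ is taken small. Note that $1/n\le\varepsilon/3$.

*The matrix $W$.* Put $q_i=2\rho_i+(m_3-2e^{\rm T}\rho)/n$ and $z=e-q$. Then $3/n\le q_i\le3\varepsilon$ and $e^{\rm T}z=M$. Define

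$$\eta=\frac{M(M-1)}{M^2-z^{\rm T}z}\in\Big[1-\frac1M,\,1\Big],\qquad g=\frac{\eta M}{M-1}\,z\circ q,\qquad W=\eta zz^{\rm T}+\operatorname{Diag}(g).$$

The diagonal of $W$ is $t_i=\eta z_i(1+\frac{q_i}{M-1})\le1$. Direct calculation gives $We=Mt$ and $e^{\rm T}t=M$. All entries of $W$ are $1-O(\varepsilon)$. For $i\ne j$ we have $W_{ij}\le t_i$ and

$$1-t_i-t_j+W_{ij}\ge\eta\Big(q_iq_j-\frac{q_i+q_j}{M-1}\Big)\ge0,$$

because $q_i,q_j\ge3/n\ge2/(M-1)$. This is condition (b) of Lemma 5.

*A diagonal scaling.* The matrix $B=J-K+\operatorname{Diag}(\rho)$ has entries in $[0,1]$ and row sums at least $(1-2\varepsilon)n$. It vanishes on the diagonal and on the edges. For $d\in[\frac14,2]^n$ with mean $\bar d$ we have

$$n(\bar d-4\varepsilon)\le(Bd)_i\le n\bar d.$$

Let $r=\min_iMt_i/n=1-O(\varepsilon)$. The map with components $\min\{2,Mt_i/(Bd)_i\}$ sends $[\frac14,2]^n$ into itself, so it has a fixed point $d$ by Brouwer's theorem.

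From $\bar d\ge\min\{2,r/\bar d\}$ we get $\bar d\ge\sqrt r$. Hence $Mt_i/(Bd)_i\le1+O(\varepsilon)<2$. It follows that $d_i\le1+O(\varepsilon)$ and $d_i(Bd)_i=Mt_i$.

*The matrix $U$.* Let $D=\operatorname{Diag}(d)$ and $U=W-DBD$. Then (a) and (c) hold. Condition (d) holds for small $\varepsilon$, since the entries of $DBD$ are at most $1+O(\varepsilon)$.

It remains to show $U\succeq0$. We have $g_i\ge(2-O(\varepsilon))\rho_i\ge d_i^2\rho_i$. Therefore

$$Q:=U-\eta zz^{\rm T}=DKD+\operatorname{Diag}(g-d\circ d\circ\rho)-dd^{\rm T}$$

has at most one negative eigenvalue. Also $Qe=-\eta Mz$ and $e^{\rm T}Qe=-\eta M^2$. Lemma 6 with $x=e$ gives $U=Q+\eta zz^{\rm T}\succeq0$. □

**Example 3** The lemma also applies to three-dimensional meshes. Let $V=\{1,\dots,k\}^3$, with edges only between points at maximum-norm distance one. Put $\omega_{ij}=\|i-j\|^2/k^2$ and $\Lambda=\sum_{ij\in E}\omega_{ij}(e_i+e_j)(e_i+e_j)^{\rm T}$. For $\lambda>0$, the matrix with entries $K_{ij}=\exp(-\lambda\omega_{ij})\exp(\lambda\Lambda_{ij})$ is a kernel, by the Schur product theorem. Its off-diagonal row sums are at most $26+(1+k\sqrt{\pi/\lambda})^3$, and $\rho_i=O(k^{-2})$ for fixed $\lambda$. So there are constants $c,\varepsilon>0$ such that, for large $k$ and $|m_1-m_2|\le1$, we have $DNN=0$ whenever $cn^{1/3}\le m_3\le\varepsilon n$. Balanced separators of the cubic grid need order $n^{2/3}$ vertices.

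### 5.2 Kernels of planar graphs

**Lemma 11** *For every $\delta\in(0,1)$ there is an integer $\tau$ with the following property. Every planar graph $G$ of order $n>8$ has a set $Z$ of at most $\tau$ vertices and a kernel $K$ of $G-Z$ with $e^{\rm T}\rho\le\tau$, and with $\rho_i\le\delta$ and $\sum_{j\ne i}K_{ij}\le2\delta n$ for all $i\notin Z$.*

*Proof* *Spreading one set.* For $X\subseteq V$, apply Proposition 8 with $k=8$, $\mathcal C(s)=\{\operatorname{Diag}(s\circ t)\}$ and $\mu$ the characteristic vector of $X$. Discard the fewer than $256$ vertices with $s_i>1/32$. For the other vertices choose vectors $p_i$ with $\langle p_i,p_j\rangle=N_{ij}/(t_it_j)$.

By (5), $\langle p_i,p_j\rangle\le1$ for $i\ne j$, with equality on the edges, and $1\le\|p_i\|^2\le1+2s_i\le17/16$. Consequently,

$$\|p_i-p_j\|>\tfrac12\ \Longrightarrow\ \langle p_i,p_j\rangle<\tfrac{15}{16},\qquad\quad\|p_i-p_j\|\le1\ \Longrightarrow\ N_{ij}\ge\tfrac13 .\tag{9}$$

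We have $\sum_{j\in X}N_{ij}=0$ and $N_{ij}\ge-1$. So for each retained $i$, at most $\frac34|X|$ retained vertices $j\in X$ satisfy $\|p_i-p_j\|\le1$.

*Iteration.* We apply this construction to sets $X_1,X_2,\dots$, obtaining vectors $p_i^1,p_i^2,\dots$. Let $Z$ be the set of vertices discarded so far. For $i,j\notin Z$ put $\operatorname{dist}(i,j)=\max_l\|p_i^l-p_j^l\|$, which is zero at the start. As long as some closed ball of radius $\frac12$ has more than $\delta n$ vertices, take it as the next set $X$.

Before this step all pairs in $X$ have distance at most one. Afterwards at most three quarters of them are retained and still have this property. So the number of ordered pairs outside $Z$ at distance at most one falls by more than $\delta^2n^2/4$. The process therefore stops after $r\le4/\delta^2$ steps.

*The kernel.* Put $\lambda=16\log(1/\delta)$ and

$$K_{ij}=\exp\Big(\lambda\sum_{l=1}^r\big(\langle p_i^l,p_j^l\rangle-1\big)\Big)\qquad(i,j\notin Z).$$

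By the Schur product theorem, this is a kernel of $G-Z$. By (9), $K_{ij}\le\delta$ if $\operatorname{dist}(i,j)>\frac12$. Hence the off-diagonal row sums are at most $2\delta n$.

Furthermore $\sum_i\log K_{ii}\le16\lambda r$. Add to $Z$ the at most $16\lambda r/\log(1+\delta)$ vertices with $\rho_i>\delta$. The remaining vertices satisfy $\rho_i\le2\log K_{ii}$. Thus both $|Z|$ and $e^{\rm T}\rho$ are bounded in terms of $\delta$. □

*Proof of Theorem 3* Take $\varepsilon$ from Lemma 10, and $\tau\ge2$ from Lemma 11 with $\delta=\varepsilon/4$. Put $k=3\tau+3$ and $c(\alpha)=10k/\varepsilon$.

If $M\le2k/\varepsilon$, then $n\ge6M$. Planar graphs are six-colourable, so $G$ has an independent set of size $M$, and $\mathrm{OPT}_{\rm MC}=0$.

Otherwise delete any $m_3-k$ vertices, apply Lemma 11, and delete the resulting set $Z$. The remaining graph has order $n'\ge M\ge(M+k)/2$. So the off-diagonal row sums of its kernel are at most $\varepsilon n'$. The third part now has size $k-|Z|$, which lies between $2\tau+3$ and $\varepsilon n'$. Lemma 10 and the deletion rule give $DNN=0$. □

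## 6 Conclusion

On planar graphs, $SDP_3$ can prove that a separator needs eight vertices, and it can never prove more. For sides of comparable size, the doubly nonnegative relaxation is also limited to a constant. The triangle inequalities in $SDP_4$ raise the bound on square grids to order $\sqrt n$. Thus the gap between these relaxations seen in [13] is unbounded already on grids.

We leave open the exact planar thresholds for $SDP_2$ and $DNN$, and whether the constant in Theorem 3 can be chosen independently of $\alpha$. We also do not know whether a constant threshold holds for graphs of fixed positive genus and unbounded degree.

## 7 Proof of Theorem 7

We use a special case of Andreev's theorem [1]. Existence and continuity are stated in [14, Theorems 1.4 and 2.2]. The assertion on nonadjacent faces is from [2], see also [3].

**Theorem 12** ([1, 2, 14]) *Let $G$ be a triangulation of the sphere with more than four vertices and no separating triangle. Let angles $\theta_{ij}\in(0,\pi/2)$ be given on the edges, with sum greater than $\pi$ on each face. Then hyperbolic three-space contains a compact convex polyhedron dual to $G$ with these dihedral angles. Up to isometry it is unique and depends continuously on the angles. The Gram matrix $\Gamma$ of its outer unit normals in $\mathbf R^{3,1}$ has rank four and one negative eigenvalue. It satisfies $\Gamma_{ij}=-\cos\theta_{ij}$ on the edges, and $\Gamma_{ij}\le-1$ for distinct nonadjacent $i,j$.*

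We prove Theorem 7 by induction on $n$. For $n=4$, take $\Gamma=R$ and $c=4$. Now let $n>4$.

**Case 1: $G$ has no separating triangle.** Put $\theta_{ij}=\arccos(-R_{ij})\in(0,\pi/2)$. The submatrix of $R$ on a face is positive definite. So its three angles are those of a spherical triangle and have sum greater than $\pi$, see the proof of [14, Lemma 3.2]. Theorem 12 gives a continuous $\Gamma(R)$ with (i) and (ii).

To prove (iii), let $\Gamma+hh^{\rm T}\succeq0$. We claim that $h$ lies in the range of $\Gamma$. Otherwise we could take $x$ with $x^{\rm T}\Gamma x<0$ and add a kernel vector of $\Gamma$ to make $h^{\rm T}x=0$, a contradiction.

Let $\beta\in(0,1]$ be the least number with $\Gamma+\beta hh^{\rm T}\succeq0$. This matrix vanishes on the kernel of $\Gamma$. By minimality it is singular on the four-dimensional range of $\Gamma$. So its rank is at most three. Replacing $h$ by $\sqrt\beta\,h$ does not decrease the sum in (iii). We may therefore assume that

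$$\Gamma_{ij}+h_ih_j=\sqrt{(1+h_i^2)(1+h_j^2)}\ \langle \xi_i,\xi_j\rangle$$

for unit vectors $\xi_i\in\mathbf R^3$.

Define $r_i\in(0,\pi/4]$ by $\cos2r_i=h_i^2/(1+h_i^2)$. For $i\ne j$ we have $\Gamma_{ij}<0$, and hence

$$\langle \xi_i,\xi_j\rangle\le\sqrt{\cos2r_i\cos2r_j}=\sqrt{\cos^2(r_i+r_j)-\sin^2(r_i-r_j)}\le\cos(r_i+r_j).$$

Thus the open spherical caps with centres $\xi_i$ and radii $r_i$ are disjoint. Their areas are $2\pi\gamma_i$, where $\gamma_i=1-\cos r_i$. So $\sigma:=\sum_i\gamma_i\le2$, and

$$\sum_i\frac1{1+h_i^2}=\sum_i2\sin^2r_i=\sum_i(4\gamma_i-2\gamma_i^2)\le4\sigma-\frac{2\sigma^2}n\le8-\frac8n .$$

**Case 2: $G$ has a separating triangle $T$.** Let $V_1$ and $V_2$ be the vertex sets strictly on its two sides. For $k=1,2$, the graph induced on $T\cup V_k$ is a smaller maximal planar graph. Induction, applied to the corresponding principal submatrices of $R$, gives constants $c_k<8$ and matrices

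$$\Gamma_k=\begin{pmatrix}R_T&B_k\\ B_k^{\rm T}&P_k\end{pmatrix}.$$

The block $R_T$ is positive definite with negative off-diagonal entries, so $R_T^{-1}\ge0$. The entries of $B_k$ are negative. Hence the Schur complement $H_k=P_k-B_k^{\rm T}R_T^{-1}B_k$ has negative off-diagonal entries. It has at most one negative eigenvalue, because $\Gamma_k$ does.

By the Perron–Frobenius theorem, the least eigenvalue of $H_k$ is simple and has a positive unit eigenvector $z_k$. This vector is continuous in $R$. For a constant $L$ define

$$\Gamma=\begin{pmatrix}R_T&B_1&B_2\\ B_1^{\rm T}&P_1&P_{12}\\ B_2^{\rm T}&P_{12}^{\rm T}&P_2\end{pmatrix},\qquad P_{12}=B_1^{\rm T}R_T^{-1}B_2-Lz_1z_2^{\rm T}.$$

Choose $\omega\ge1$ such that $c:=\max\{c_1,c_2\}+2n/\omega<8$. Since $\mathcal R$ is compact, we can fix $L$ so large that, for all $R\in\mathcal R$, the entries of $P_{12}$ are at most $-\omega$ and $H_k+Lz_kz_k^{\rm T}\succeq0$. Then $\Gamma$ is continuous in $R$. It satisfies (i), because no edge joins $V_1$ to $V_2$.

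The Schur complement of $R_T$ in $\Gamma$ is

$$\begin{pmatrix}H_1+Lz_1z_1^{\rm T}&0\\0&H_2+Lz_2z_2^{\rm T}\end{pmatrix}-L\binom{z_1}{z_2}\binom{z_1}{z_2}^{\rm T}.$$

This is a positive semidefinite matrix minus a matrix of rank one, which proves (ii).

Finally, let $\Gamma+hh^{\rm T}\succeq0$. For $i\in V_1$ and $j\in V_2$, the principal minor on $\{i,j\}$ gives

$$\omega\le-\Gamma_{ij}\le h_ih_j+\sqrt{(1+h_i^2)(1+h_j^2)}\le2\sqrt{(1+h_i^2)(1+h_j^2)} .$$

So on at least one side, say $V_2$, every vertex satisfies $1+h_j^2\ge\omega/2$. These vertices contribute at most $2n/\omega$ to the sum in (iii). The vertices of $T\cup V_1$ contribute at most $c_1$, by (iii) for the principal submatrix $\Gamma_1$. The total is at most $c$. □
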